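# Distributed Nash Equilibrium Seeking for High-Order Players With Unknown Drag Over Weight-Unbalanced Digraphs: The Roles of Order and Potential Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which strongly monotone Lipschitz games can be solved with fixed gains when every $n$th-order player is subject to an unknown drag. A drag is the locally Lipschitz gradient of a convex function of the player's highest state derivative, with no bound on its size or growth. We study the state-based and output-based algorithms of Deng and Luo over strongly connected digraphs. For $n=1$, suitable gains work for all drags in every such game. For $n=2$, they do so in cascades of weighted potential games, and for quadratic games this structure is also necessary. For $n\ge3$, no gains work in any game with a continuously differentiable pseudo-gradient. This last obstruction applies to every smooth time-invariant algorithm that rejects constant loads at a nondegenerate equilibrium. Finally, for identical planar vehicles with quadratic drag, an arbitrarily small pursuit term in a formation game produces trajectories growing like $t^3$, whatever the gains.

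## 1. Introduction

Noncooperative games describe networks whose members pursue separate goals, such as vehicle teams and electricity markets. Many distributed algorithms steer such networks to a Nash equilibrium. For example, [2] combined gradient play with a consensus estimator, [3] gave a passivity-based design, and [4] treated weight-unbalanced digraphs.

When the players are physical systems, the algorithm must also control their dynamics. For instance, [5] considered disturbed multi-integrators, [6] considered second-order nonlinear players, [7] combined a virtual game with adaptive control, and [8] used model inversion with a small-gain condition. Deng and Luo [1] proposed two fixed-gain algorithms for uncertain high-order players over weight-unbalanced digraphs. Their gains are chosen from a global Lipschitz bound on the unknown dynamics.

The first example of [1] lies outside that hypothesis, because its vehicles have quadratic air drag. The simulations converge nevertheless. One might conclude that a force which only dissipates energy can be left out of the design. However, both examples of [1] are potential games. This raises the question of this paper: *in which games can the gains be chosen without knowing the drag?*

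The closest results concern PID regulation to a setpoint [9,10]. Zhao, Zhu and Guo [10] found the exact gain region for second-order plants with symmetric Jacobians bounded on one side, a class that includes smooth drags. They also showed that no diagonal gains suffice if an unbounded skew-symmetric part is allowed. This does not decide what happens for a given, possibly tiny, asymmetry. Nor does it cover a nonlinear gradient inside the integrator, estimated decisions, or an observer. Related mechanisms are dissipation-induced instability in mechanics [11] and the instability of Nesterov's equation in games with nonreal Jacobian eigenvalues [12].

The contributions are as follows. Throughout, the digraph is strongly connected and the pseudo-gradient is strongly monotone and Lipschitz.

(i) The algorithms of [1] converge globally for all drags, with one choice of gains, if $n=1$, or if $n=2$ and the game is a cascade of weighted potential games (Theorem 1).

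(ii) For $n=2$ and any gains, convergence for all drags forces this structure on the Jacobian of a $C^1$ pseudo-gradient at the equilibrium (Theorem 3). This gives an exact characterization for quadratic games of every dimension. It extends to $C^3$ games, taken with all their linear perturbations, whose cross Hessians vanish identically or have rank at least three everywhere (Theorem 4).

(iii) For $n\ge3$, some viscous drag destabilizes every smooth time-invariant algorithm that rejects constant loads at a nondegenerate equilibrium (Theorem 2). For a class of planar quadratic games, we also construct trajectories of the algorithms of [1] that grow like $t^{2n-1}$ under quadratic drag (Theorem 5).

Section 2 contains the preliminaries and the formulation. Section 3 proves the results, Section 4 applies them to the examples of [1], and Section 5 concludes.

## 2. Preliminaries and Formulation

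### 2.1. Preliminaries

*Notations.* $|\cdot|$ is the Euclidean or spectral norm, and $\mathrm i^2=-1$. The norm and inner product of $L^2[0,T]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Matrices of size $Nm$ are divided into $m\times m$ blocks. $\mathcal D$ is the set of block-diagonal symmetric positive definite matrices.

#### 2.1.1. Graph Theory

The digraph $\mathcal G$ has $N\ge2$ nodes, weights $a_{ij}\ge0$ with $a_{ii}=0$, and Laplacian $L$. Node $i$ receives from $j$ when $a_{ij}>0$. The first lemma is the standard consequence of irreducible diagonal dominance.

**Lemma 1.** If $\mathcal G$ is strongly connected, then $-H_j$ is Hurwitz for every $j$, where $H_j=L+\operatorname{diag}(a_{1j},\dots,a_{Nj})$.

The digraph of a block matrix $B$ has an edge $(i,j)$ when $i\ne j$ and $B_{ij}\ne0$. A scalar matrix is *irreducible* if its digraph is strongly connected.

**Lemma 2** (see [13]). If $C$ is an irreducible matrix, then $\det(\operatorname{diag}(z)-C)$ is an irreducible polynomial in $z$ over $\mathbb C$.

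#### 2.1.2. Variational Analysis

For $\lambda>0$, define the filter
$$(\mathcal Hv)(t)=v(t)-\lambda\int_0^te^{-\lambda(t-s)}v(s)\,ds .$$
Its transfer function is $s/(s+\lambda)$, so $\|\mathcal Hv\|\le\|v\|$. For Lipschitz $v$, integration by parts gives
$$\|\mathcal Hv\|\le\frac{\|\dot v\|}{\lambda}+\frac{|v(0)|}{\sqrt{2\lambda}},\qquad \mathcal H\dot v=\dot v-\lambda\mathcal Hv+\lambda e^{-\lambda t}v(0).\tag{1}$$

The next lemma is a multiplier inequality of Zames–Falb and Popov type (see [14,15]). We prove the form that we need.

**Lemma 3.** Let $\Phi$ be convex and $C^1$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. If $v\in C^1$ and $p=\nabla\Phi(v)$, then
$$\langle v,\mathcal Hp\rangle\ge0,\qquad\langle\dot v,\mathcal Hp\rangle\ge-\Phi(v(0)).$$

*Proof.* Put $\Psi=v^Tp-\Phi(v)\ge0$. Let $\dot\zeta=\lambda(p-\zeta)$ and $\dot\psi=\lambda(\Psi-\psi)$, with zero initial values. Then $\mathcal Hp=p-\zeta$ and $\psi\ge0$.

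Convexity gives $\Phi(v(t))\ge v(t)^Tp(s)-\Psi(s)$. Integrating against $\lambda e^{-\lambda(t-s)}ds$, we obtain
$$V:=\Phi(v)-v^T\zeta+\psi\ge e^{-\lambda t}\Phi(v)\ge0 .$$
Direct computation shows that $v^T\mathcal Hp=V+\dot\psi/\lambda$ and $\dot v^T\mathcal Hp=\dot V+\lambda V$. Integrate both identities and use $V(0)=\Phi(v(0))$. ∎

### 2.2. Problem Formulation

Player $i$ chooses $x_i\in\mathbb R^m$ to minimize $J_i(x_i,x_{-i})$. Write $F_i=\nabla_{x_i}J_i$ and $F=\operatorname{col}(F_1,\dots,F_N)$. The player has the dynamics
$$x_i^{(n)}=f_i(x_i,\dots,x_i^{(n-1)})-\nabla\Phi_i(x_i^{(n-1)})+u_i,\tag{2}$$
where $f_i$ and $\Phi_i$ are unknown. The setting of [1] is $\Phi_i=0$.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Each $f_i$ is $l_f$-Lipschitz. Each $\Phi_i$ is convex, with a locally Lipschitz gradient and $\nabla\Phi_i(0)=0$.

**Assumption 3.** The costs are $C^1$, and $F$ is $\omega$-strongly monotone and $\theta$-Lipschitz.

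We call $\nabla\Phi=\operatorname{col}(\nabla\Phi_i)$ a *drag*. Examples are the viscous drag $Dv$ with $D\in\mathcal D$, and the quadratic drag $c_i|v_i|v_i$. By Assumption 3, the Nash equilibrium $x^*$ is the unique zero of $F$. A *tilt* of the game has costs $J_i+b_i^Tx_i$, and hence pseudo-gradient $F+b$.

The state-based algorithm of [1] can be written as
$$\begin{aligned}
u_i&=-q_i-\alpha_2y_i,\qquad \dot y_i=\varepsilon^{1-n}q_i,\\
q_i&=\sum_{r=1}^{n-1}\varepsilon^{n-r}k_rx_i^{(r)}+\alpha_1g_i,\qquad g_i=F_i(x_i,\hat x^i_{-i}),\\
\dot{\hat x}^i_j&=-\alpha_3\Big(\sum_ka_{ik}(\hat x^i_j-\hat x^k_j)+a_{ij}(\hat x^i_j-x_j)\Big).
\end{aligned}\tag{3}$$
The output-based algorithm replaces $x_i^{(r)}$ in $q_i$ by $z_{i,r}$, where
$$\dot z_{i,r}=z_{i,r+1}+\beta_{r+1}(\varepsilon/\mu)^{r+1}(x_i-z_{i,0}),\quad 0\le r<n,\qquad z_{i,n}=0.\tag{4}$$
All gains are positive, and $s^n+\beta_1s^{n-1}+\dots+\beta_n$ is Hurwitz. For $n=1$ the observer is not needed and is omitted. We set
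$$\lambda=\alpha_2/\varepsilon^{n-1}.$$

Each closed loop has exactly one equilibrium. Indeed, at rest the estimator and the observer are exact, $\dot y=0$ gives $F(x)=0$, and (2) determines $y=y^*$.

**Definition 1.** An algorithm with fixed gains *tolerates drag* in a game if, for $f=0$ and every drag, the closed loop has a globally asymptotically stable equilibrium with $x=x^*$.

**Definition 2.** A game is a *layered potential game* if the players can be partitioned into ordered layers with two properties.

(a) No $F_i$ depends on decisions in a later layer.

(b) For each layer $S$ and each fixed value of the earlier decisions, there are constants $w_i>0$ and a function $P(x_S)$ with $\nabla_{x_i}P=w_iF_i$ for $i\in S$.

A block matrix $B$ is *layered symmetric* if each strongly connected component of its digraph carries weights $w_i>0$ with $w_iB_{ij}=w_jB_{ji}^T$ for all $i,j$ in that component.

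**Remark 1.** With one layer, this is a weighted potential game [16]. A quadratic game is a layered potential game exactly when the Jacobian of $F$ is layered symmetric. The components, suitably ordered, serve as the layers.

## 3. Main Results

### 3.1. Convergence for All Drags

Let $X$ be the deviation of the whole closed-loop state from its equilibrium.

**Theorem 1.** Under Assumptions 1–3, suppose that either

(i) $n=1$ and $\omega\alpha_1>\lambda+l_f$; or

(ii) $n=2$, the game is a layered potential game, and $\varepsilon k_1>\lambda+l_f+l_f/\lambda$.

Let $\alpha_3$ and $1/\mu$ exceed thresholds that depend only on $\mathcal G,\omega,\theta,l_f$ and the other gains. Then, for either algorithm, every drag and every $R>0$, there are $C,c>0$ such that
$$|X(t)|\le Ce^{-ct}|X(0)|\quad\text{whenever }|X(0)|\le R .$$

*Proof.* Let $T$ be any time at which the solution exists. The symbol $\delta$ denotes a bound of the form $C|X(0)|$. Here $C$ may change between lines and may depend on the closed loop and on $R$, but not on $T$ or on the solution.

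*Step 1: The filtered equation.* Translate $x^*$ to zero. Subtract an affine function from $\Phi=\sum_i\Phi_i$, and absorb its slope into $f$, so that Lemma 3 applies. Put $v=x^{(n-1)}$, $p=\nabla\Phi(v)$ and $\eta=\alpha_2(y-y^*)$. Let $\bar f$ be $f$ minus its equilibrium value. Then
$$\dot v+p+q+\eta=\bar f,\qquad\dot\eta=\lambda q.\tag{5}$$
The second equation gives $\mathcal H(q+\eta)=q+e^{-\lambda t}\eta(0)$, so the filter cancels the integrator.

Let $\kappa=0$ if $n=1$, and $\kappa=\varepsilon k_1$ if $n=2$. Write $q=\kappa v+\alpha_1F(x)+e$, where $e$ collects the estimation and observation errors. Applying $\mathcal H$ to (5) and using (1), we have
$$\dot v+\mathcal Hp+\kappa v+\alpha_1F(x)=r,\qquad\|r\|\le\lambda\|v\|+\|\mathcal H\bar f\|+\|e\|+\delta.\tag{6}$$

The error $\tilde x_j=\operatorname{col}_i(\hat x^i_j-x_j)$ satisfies $\dot{\tilde x}_j=-\alpha_3(H_j\otimes I_m)\tilde x_j-1_N\otimes\dot x_j$. By Lemma 1,
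$$\|\tilde x\|\le c_{\mathcal G}\|\dot x\|/\alpha_3+\delta,\tag{7}$$
where $c_{\mathcal G}$ depends only on $\mathcal G$. Moreover, $|g-F(x)|\le\theta|\tilde x|$.

For the observer with $n=2$, let $\tilde z_i=\operatorname{col}\big(\tfrac\varepsilon\mu(z_{i,0}-x_i),\,z_{i,1}-v_i\big)$. Then
$$\dot{\tilde z}_i=\frac\varepsilon\mu\begin{bmatrix}-\beta_1I&I\\-\beta_2I&0\end{bmatrix}\tilde z_i-\begin{bmatrix}0\\ \dot v_i\end{bmatrix},$$
so $\|\tilde z\|\le c_\beta(\mu/\varepsilon)\|\dot v\|+\delta$, with $c_\beta$ depending only on $\beta_1,\beta_2$. Therefore
$$\|e\|\le\tau_1\|\dot x\|+\tau_2\|\dot v\|+\delta,\qquad\tau_1=\frac{\alpha_1\theta c_{\mathcal G}}{\alpha_3},\quad\tau_2=\frac{\kappa c_\beta\mu}{\varepsilon}.$$
We take $\tau_2=0$ when there is no observer. Steps 2–4 prove that
$$\|x\|+\|v\|+\|\dot v\|+\sup_{[0,T]}|v|\le\delta.\tag{8}$$

*Step 2: First-order players.* Here $v=x$ and $\|r\|\le(\lambda+l_f)\|x\|+\tau_1\|\dot x\|+\delta$. Pairing (6) with $\dot x$ and using Lemma 3 gives $\|\dot x\|\le\alpha_1\theta\|x\|+\|r\|+\delta$. For $\tau_1\le1/2$, it follows that
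$$\|\dot x\|\le c_1\|x\|+\delta,\qquad c_1=2(\alpha_1\theta+\lambda+l_f).$$
Pairing (6) with $x$ now gives
$$\tfrac12|x(T)|^2+(\alpha_1\omega-\lambda-l_f-\tau_1c_1)\|x\|^2\le\delta\|x\|+\delta^2 .$$
The coefficient is positive for small $\tau_1$, and (8) follows.

*Step 3: Second-order players with $F=\nabla P$.* Normalize $P(0)=0$, so that $P(x)\ge\omega|x|^2/2$. Both $\frac d{dt}\bar f(x,0)$ and $\bar f(x,v)-\bar f(x,0)$ have norm at most $l_f|v|$. Hence (1) and (6) give
$$\|r\|\le(a+\tau_1)\|v\|+\tau_2\|\dot v\|+\delta,\qquad a=\lambda+l_f+l_f/\lambda<\kappa .$$

Pair (6) with $v+\sigma\dot v$, where $\sigma>0$. Use Lemma 3, and integrate $\langle\dot v,F(x)\rangle$ by parts. This yields
$$E(x(T),v(T))+(\kappa-\sigma\alpha_1\theta)\|v\|^2+\sigma\|\dot v\|^2\le(\|v\|+\sigma\|\dot v\|)\|r\|+\delta^2,$$
where $E=\frac12|v|^2+\alpha_1P(x)+\sigma\alpha_1v^TF(x)$. Choose $\sigma$ so small that
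$$\sigma^2\alpha_1\theta^2<\omega,\qquad\sigma a^2<4(\kappa-a-\sigma\alpha_1\theta).$$
Then $E$ dominates a positive multiple of $|x|^2+|v|^2$. Also, the form
$$(\kappa-a-\sigma\alpha_1\theta)\|v\|^2-\sigma a\|v\|\|\dot v\|+\sigma\|\dot v\|^2$$
is positive definite, so it absorbs the terms in $\tau_1,\tau_2$ when these are small.

Thus $\|v\|$, $\|\dot v\|$ and $\sup|v|$ are at most $\delta$. Since the drag is locally Lipschitz, $\|p\|\le\delta$. Equation (6) then gives $\omega\|x\|\le\|F(x)\|\le\delta$, which proves (8).

*Step 4: Weights and layers.* We use induction over the layers. Let $S$ be a layer, and let $F^S$ be its pseudo-gradient with the earlier decisions fixed at equilibrium. By (7) and (8) for the earlier layers, all estimates of those decisions have $L^2$ norm at most $\delta$. Replacing $F$ by $F^S$ in this layer therefore changes $e$ by at most $\delta$ in norm.

Multiply all variables attached to $x_j$, including all its estimates, by $\sqrt{w_j}$ for $j\in S$. This preserves the form of (2)–(4) and the constant $l_f$, and it turns $F^S$ into a gradient. Almost everywhere, the new Jacobian is symmetric and similar to the old one. The old one has eigenvalues with real part at least $\omega$ and modulus at most $\theta$. So the new gradient is again $\omega$-strongly monotone and $\theta$-Lipschitz, and Step 3 applies with the same thresholds.

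*Step 5: Exponential convergence.* By (8), the error bounds of Step 1, and (5) solved for $\eta$, we have $\|X\|\le\delta$. Since $v$ is bounded, $|\dot X|\le C|X|$. Hence the solution is global, and $|X(T)|^2\le|X(0)|^2+2C\|X\|^2\le\delta^2$.

The solutions considered thus remain in one ball. Applying the same estimates in that ball from any starting time $s$, we get
$$|X(t)|\le C|X(s)|\quad(t\ge s),\qquad\int_s^\infty|X|^2\le C|X(s)|^2 .$$
Together these imply $(t-s)|X(t)|^2\le C^3|X(s)|^2$. So $|X|$ is halved over every interval of a fixed length. ∎

### 3.2. Obstructions for General Algorithms

Let $n\ge2$, let $F$ be $C^1$ near $x^*$, and let $A$ be its Jacobian at $x^*$. Consider any finite-dimensional algorithm
$$\dot\chi=\mathcal A(\chi,\mathbf x,g),\qquad u=\mathcal U(\chi,\mathbf x,g),\tag{9}$$
with $C^1$ maps, where $\mathbf x=(x,\dots,x^{(n-1)})$. The signal $g$ is either $F(x)$ or the estimate in (3). The algorithm may be centralized.

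Apply it without drag, with a constant load $f\equiv f_0$, and with $g$ replaced by $g+b$.

**Definition 3.** The algorithm is *regular* if, at $(f_0,b)=0$, the closed loop has an equilibrium with nonsingular Jacobian whose local continuation satisfies $x(f_0,0)=x^*$. It is *gradient-driven* if, in addition, $x(0,b)$ is the Nash equilibrium of the tilted game.

Both algorithms of [1] have these properties for all gains. The argument for uniqueness of the equilibrium applies to every load and tilt. Applied to the linearization, it also gives nonsingularity.

The linearization of (9) has the form $u=-K(s)x-\Gamma(s)g$. For the algorithms of [1], $\Gamma(s)=\alpha_1(1+\lambda/s)I$.

**Theorem 2.** Under Assumptions 1 and 3, let $F$ be $C^1$ near $x^*$, let $f=0$, and let the algorithm be regular.

(i) If $n\ge3$, its equilibrium is unstable under the drag $dv$ for some scalar $d>0$.

(ii) Let $n=2$ and let the algorithm be gradient-driven. If its equilibrium is Lyapunov stable for every viscous drag, then $\Gamma_0=\lim_{s\to0}s\Gamma(s)$ exists, and $B=\Gamma_0A$ satisfies
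$$\text{all eigenvalues of }D^{-1}B\text{ are real and positive, for every }D\in\mathcal D.\tag{10}$$

*Proof.* Let $M_0$ be the drag-free closed-loop Jacobian. In the linearization, $g=A(s)x+b$ with $A(s)$ proper, and
$$x=\mathcal T(s)\big(f_0-\Gamma(s)b\big),\qquad\mathcal T(s)=\big(s^nI+K(s)+\Gamma(s)A(s)\big)^{-1}.$$
The inverse exists as a rational matrix because $K+\Gamma A=O(s^{n-1})$ at infinity.

Since $M_0$ is nonsingular, $\mathcal T$ and $\mathcal T\Gamma$ are holomorphic at zero. Regularity gives $\mathcal T(0)=0$. Thus $\mathcal T=sG(s)$, where $G$ is holomorphic at zero and $\det G\not\equiv0$.

Fix $D\in\mathcal D$. The drag $dDv$ leaves the equilibrium in place and changes the characteristic polynomial to
$$\det(sI-M_0)\det\big(I+d\,s^nG(s)D\big).$$
By Puiseux's theorem, on a small right half-disc each eigenvalue of $G(s)D$ is a continuous branch $\sigma(s)=cs^\gamma(1+o(1))$, with $c\ne0$ and $\gamma\ge0$. On a small arc $s=\rho e^{\mathrm i\varphi}$, $|\varphi|<\pi/2$, we have
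$$\arg\big(s^n\sigma(s)\big)=\arg c+(n+\gamma)\varphi+o(1).$$
This argument crosses an odd multiple of $\pi$ unless $n=2$, $\gamma=0$ and $c>0$. At a crossing, $d=-1/(s^n\sigma(s))$ is positive and makes $s$ an unstable eigenvalue. Taking $D=I$ proves (i).

In case (ii), it follows that $G(0)D$ has only positive eigenvalues for every $D\in\mathcal D$. In particular, $G(0)$ is invertible. Since the algorithm is gradient-driven, $(\mathcal T\Gamma)(0)=A^{-1}$. Hence $s\Gamma(s)\to G(0)^{-1}A^{-1}$, so $B=G(0)^{-1}$ and (10) holds. ∎

To use (10), we restrict each player to one direction. Given a set $S$ of players and unit vectors $\xi_i\in\mathbb R^m$, $i\in S$, let $U$ be the $Nm\times|S|$ matrix whose column $i$ is $\xi_i$ placed in block $i$.

**Lemma 4.** Let a real matrix $B$ satisfy (10).

(i) For every positive diagonal $\Theta$, the eigenvalues of $\Theta U^TBU$ are real and nonnegative.

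(ii) If $i\ne j$ and $B_{ij}\ne0$, then $B_{ji}^T=\rho_{ij}B_{ij}$ for some $\rho_{ij}\ge0$.

*Proof.* For (i), take $D^{-1}=U\Theta U^T+\varsigma I$ and let $\varsigma\downarrow0$. The nonzero eigenvalues of $U\Theta U^TB$ and $\Theta U^TBU$ coincide.

For (ii), let $S=\{i,j\}$ and $C=U^TBU$. By (i) for single players, $C_{ii},C_{jj}\ge0$. By (i) for the pair,
$$(t_iC_{ii}-t_jC_{jj})^2+4t_it_jC_{ij}C_{ji}\ge0\quad\text{for all }t_i,t_j>0 .$$
Dividing by $t_it_j$ and taking the infimum gives $C_{ij}C_{ji}\ge0$. So the bilinear forms $\xi_i^TB_{ij}\xi_j$ and $\xi_i^TB_{ji}^T\xi_j$ have a nonnegative product.

If $B_{ji}\ne0$, choose a point where neither form vanishes. Two nonzero linear forms with nonnegative product are positive multiples of each other. Near that point, the ratio of the two bilinear forms therefore depends on neither $\xi_i$ nor $\xi_j$. The resulting polynomial identity holds everywhere. ∎

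**Remark 2.** Let $m\ge2$ and fix a linear algorithm, so that $\Gamma_0$ is fixed. The hypotheses of Theorem 2(ii) can then hold only on a null set of quadratic games. Indeed, $\Gamma_0$ must be invertible. The matrices $(\Gamma_0A)_{12}$ and $(\Gamma_0A)_{21}^T$ then vary independently over spaces of dimension at least $m$, whereas Lemma 4 forces them to be linearly dependent.

### 3.3. Necessity of the Potential Structure

Condition (10) does not imply layered symmetry. For $m=1$, the matrix
$$\begin{bmatrix}4&2&1\\1&4&2\\0&1&4\end{bmatrix}$$
is strongly monotone and irreducible, but not layered symmetric. It is nonsingular and all its minors are nonnegative. Positive row scalings preserve these two properties, so (10) holds by [17].

For such games we use a slightly nonlinear drag that couples two resonant modes. The following lemma supplies the modes.

**Lemma 5.** Let $B$ satisfy (10), have symmetric diagonal blocks, and have $B+B^T\succ0$. Suppose that $B$ is not layered symmetric. Then there exist $D\in\mathcal D$, coprime positive integers $h_1$ (odd) and $h_2$ (even), a set $S$, and unit vectors $\xi_i$, $i\in S$, with the following properties.

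(a) $D-B/h^2$ is invertible for every positive integer $h\ne h_1,h_2$. At $h_1$ its right and left kernels are lines spanned by real vectors $R,\Lambda$. At $h_2$ they are lines spanned by real vectors $R',\Lambda'$.

(b) The vectors $r=U^TR$, $\ell=U^T\Lambda$, $r'=U^TR'$ and $\ell'=U^T\Lambda'$ have no zero entry.

(c) The vectors $(\ell_ir_i)$ and $(\ell_i'r_i')$ are linearly independent, and so are $(\ell_i/r_i)$ and $(\ell_i'/r_i')$.

*Proof.* Let $S$ be a component that carries no symmetrizing weights. Choose the $\xi_i$ so that $C=U^TBU$ has $C_{ij}\ne0$ whenever $B_{ij}\ne0$. Then $C$ is irreducible, and its principal minors are positive because $C+C^T\succ0$.

No invertible real diagonal $W$ makes $WC$ symmetric. Otherwise Lemma 4 would give $w_i=\rho_{ij}w_j$ on each edge. The $w_i$ would then have a common sign and would symmetrize $B$ on $S$.

We next choose $\Theta=\operatorname{diag}(t_i)$ generically. Number the players of $S$ from one. The coefficient of $s^k$ in $\det(I+s\Theta C)$ has lexicographically leading monomial $t_1\cdots t_k$. These coefficients are therefore algebraically independent. So their Jacobian determinant and the discriminant are nonzero outside a proper algebraic set. There, by Lemma 4, the eigenvalues of $\Theta C$ are positive and simple, and they form local coordinates for $t$.

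By Lemma 2, the determinant of $\operatorname{diag}(z)-C$ has no common factor with any of its principal cofactors. The common zeros have codimension at least two and exclude the origin. For generic $t$, the complex line through $(1/t_i)_i$ avoids them.

For an eigenvalue $\sigma$ of $\Theta C$, let $r$ and $\ell$ span the right and left kernels of $\sigma\Theta^{-1}-C$. The principal cofactors of this matrix are proportional to $r_i\ell_i$. Hence $r$ and $\ell$ have no zero entry.

Suppose that the vectors $(\ell_i/r_i)$ were proportional for all eigenvalues. After normalization, $\ell=Wr$ for one invertible diagonal $W$. Then
$$C^TWr=\sigma\Theta^{-1}Wr=WCr$$
on a basis of eigenvectors, so $WC$ would be symmetric. Thus two eigenvalues $\sigma,\sigma'$ have independent ratio vectors. Also, $\partial\sigma/\partial t_i$ is proportional to $\ell_ir_i/t_i^2$. Since the eigenvalues are local coordinates, $(\ell_ir_i)$ and $(\ell_i'r_i')$ are independent.

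These properties are open, and reduced fractions with odd numerator and even denominator are dense. By perturbing $t$ and then scaling it, we arrange that $\sigma=h_1^2$, that $\sigma'=h_2^2$, and that no other eigenvalue is the square of an integer.

Finally, let $D^{-1}=U\Theta U^T+\varsigma I$. At $\varsigma=0$, the simple eigenvalue $\sigma$ has eigenvector $Ur$ for $U\Theta U^TB$ and eigenvector $U\ell$ for $U\Theta U^TB^T$. The same holds for $\sigma'$. For small $\varsigma>0$, the implicit function theorem lets us adjust $t$ so that all $|S|$ nonzero eigenvalues stay fixed. The other eigenvalues of $D^{-1}B$ tend to zero, which gives (a). Since $U^TU=I$, continuity gives (b) and (c). ∎

**Theorem 3.** Under Assumptions 1 and 3, let $n=2$ and let $F$ be $C^1$ near $x^*$. If either algorithm of [1] tolerates drag for some gains, then the Jacobian $A$ of $F$ at $x^*$ is layered symmetric.

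*Proof.* By Theorem 2, $B=\alpha_1\lambda A$ satisfies (10). Suppose that it is not layered symmetric, and take the data of Lemma 5. We construct a drag with a nonconstant periodic solution.

Set $x^*=0$ and $h_0=h_1+h_2-1$, which is even. For parameters $\pi=(d_i,\gamma_i)_{i\in S}$, define
$$\mathcal N_\pi(v)_i=\xi_i\big(d_i\,\xi_i^Tv_i+\gamma_i(\xi_i^Tv_i)^{h_0}\big)\quad(i\in S),$$
with zero blocks outside $S$. For small $\nu,\varrho>0$, consider the force
$$\nu^{-2}\big(Dv+\varrho\,\mathcal N_\pi(v/\varrho)\big).\tag{11}$$

Let $\mathbb W$ be the Banach algebra of real $2\pi$-periodic functions with absolutely summable Fourier coefficients, used componentwise. We seek a solution with $\dot x(t)=\varrho\,\phi(\nu t)$, where $\phi\in\mathbb W$ has mean zero and is close to
$$\phi^0(\tau)=2\operatorname{Re}\big(Re^{\mathrm ih_1\tau}+\mathrm iR'e^{\mathrm ih_2\tau}\big).$$

*Step 1: The Fourier equations.* The function $\phi$ determines $x$ up to its mean $\varrho\bar x$. The estimator and the observer have unique periodic responses to $x$. For a quadratic game, $q$ has mean $\varrho\alpha_1A\bar x$.

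In general, $F(\varrho\,\cdot)/\varrho$ tends to the map $x\mapsto Ax$ in $C^1$ on bounded sets. So for fixed $\nu$ and small $\varrho$, there is a unique small $\bar x$, Lipschitz in $\phi$, for which $q$ has mean zero. Then $y$ is periodic, and its free constant balances the mean of (2).

The remaining harmonics of (2) read
$$K_\nu(h)\hat\phi(h)+\widehat{\mathcal N_\pi(\phi)}(h)+\widehat{\mathcal E(\phi)}(h)=0,\qquad h\ne0.\tag{12}$$
The remainder $\mathcal E$ comes from the nonlinear part of $F$. It maps the unit ball about $\phi^0$ into the continuous periodic functions. For fixed $\nu$, its bound and Lipschitz constant tend to zero with $\varrho$. The linear part is
$$K_\nu(h)=D+\nu^2Z(\mathrm ih\nu),\qquad Z(s)=sI+\Big(1+\frac\lambda s\Big)\Big(\varepsilon k_1G_o(s)I+\frac{\alpha_1A(s)}s\Big).$$
Here $G_o$ is $1$ for state feedback, and is the transfer function from $\dot x_i$ to $z_{i,1}$ otherwise.

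Both $G_o(s)$ and $A(s)$ are stable and proper, and $A(0)=A$. Hence, uniformly in $h\ne0$,
$$K_\nu(h)=D-B/h^2+\mathrm ih\nu^3I+O(\nu).$$
By Lemma 5(a), $K_\nu\phi^0=O(\nu)$. Moreover, for small $\nu$,
$$|K_\nu(h)^{-1}|\le\frac{C}{1+\nu^3|h|},\qquad|h|\notin\{0,h_1,h_2\}.\tag{13}$$
For large $|h|$, this follows by perturbing $D+\mathrm ih\nu^3I$. For the finitely many other $h$, it follows from Lemma 5(a).

*Step 2: The resonant harmonics.* Expand $(\xi_i^T\phi_i^0)^{h_0}$. Each term has frequency $p_1h_1+p_2h_2$, where $|p_1|+|p_2|\le h_0$ and $p_1+p_2$ is even.

Frequency $h_1$ requires $(p_1,p_2)=(1-kh_2,kh_1)$ for an integer $k$. Parity makes $k$ odd, and the size bound then forces $k=1$. Similarly, frequency $h_2$ requires $(p_1,p_2)=(h_2,1-h_1)$. In both cases $|p_1|+|p_2|=h_0$, so only one monomial contributes.

With $m_i=r_i^{h_2}(r_i')^{h_1}\ne0$, we obtain
$$\begin{aligned}
\Lambda^T\widehat{\mathcal N_\pi(\phi^0)}(h_1)&=\sum_id_i\ell_ir_i\ \pm\ \mathrm i\binom{h_0}{h_1}\sum_i\gamma_im_i\frac{\ell_i}{r_i},\\
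\Lambda'^T\widehat{\mathcal N_\pi(\phi^0)}(h_2)&=\mathrm i\sum_id_i\ell_i'r_i'\ \pm\ \binom{h_0}{h_2}\sum_i\gamma_im_i\frac{\ell_i'}{r_i'} .
\end{aligned}$$
By Lemma 5(c), this real-linear map of $\pi$ is onto $\mathbb C^2$.

Now consider the linear operator $(w,\pi)\mapsto K_\nu w+\mathcal N_\pi(\phi^0)$, with means discarded. The ranges of $D-B/h_1^2$ and $D-B/h_2^2$ are the kernels of $\Lambda^T$ and $\Lambda'^T$. So the equations at $h_1$ and $h_2$ can be solved for $\hat w(h_1),\hat w(h_2),\pi$, with any right-hand side and uniformly for small $\nu$. The other positive harmonics are then solved by (13), and the negative ones by conjugation.

This gives a linear right inverse $\mathcal R_\nu:\mathbb W\to\mathbb W\times\mathbb R^{2|S|}$, bounded uniformly in $\nu$. For fixed $\nu$, it is also bounded from $L^2$ into that space, by (13) and the Cauchy–Schwarz inequality.

*Step 3: The periodic solution.* With $\phi=\phi^0+w$, equation (12) holds at any fixed point of
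$$(w,\pi)\mapsto-\mathcal R_\nu\big[K_\nu\phi^0+\mathcal N_\pi(\phi^0+w)-\mathcal N_\pi(\phi^0)+\mathcal E(\phi^0+w)\big].$$
The difference of the two $\mathcal N_\pi$ terms is a polynomial in $(w,\pi)$ without constant or linear part. Choose first a small ball, then a small $\nu$, and then a small $\varrho$. The map is a contraction of that ball, and its fixed point has $\phi\ne0$. By (12), $\phi$ has a continuous derivative, so it defines a classical periodic solution.

It remains to make (11) a drag. Continue each function $s\mapsto d_is+\gamma_is^{h_0}$ affinely outside a fixed interval containing the range of $\xi_i^T\phi_i$. Its slope is then $O(|\pi|)$ everywhere. If the ball is small enough, the slope is smaller in modulus than the least eigenvalue of $D$. Then (11) is the Lipschitz gradient of a convex function of each $v_i$. The periodic solution contradicts Definition 1. ∎

Theorems 1 and 3 give the following characterization.

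**Theorem 4.** Under Assumptions 1 and 3, let $n=2$ and consider either algorithm of [1].

(i) A quadratic game admits gains that tolerate drag if and only if it is a layered potential game.

(ii) Suppose that the costs are $C^3$, and that each block $\partial F_i/\partial x_j$, $i\ne j$, either vanishes identically or has rank at least three everywhere. Then every tilt admits gains that tolerate drag if and only if the game is a layered potential game.

*Proof.* Tilts preserve Definition 2, so sufficiency follows from Theorem 1. Necessity in (i) follows from Theorem 3 and Remark 1.

In (ii), every $x$ is the equilibrium of a tilt, so the Jacobian is layered symmetric everywhere. Its digraph does not depend on $x$. Fix a component $S$ and all decisions outside it. The weights $w_i(x_S)$, with one of them normalized to one, are $C^1$, because their ratios along edges are ratios of Frobenius norms of nonzero blocks. We show that they are constant, by adapting the classical argument for conformal factors of symplectic forms.

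Write $d(F_i^Tdx_i)=\sum_{j\ne i}\Omega_{ij}$, where the two-form $\Omega_{ij}$ has coefficient matrix $\partial F_i/\partial x_j$. Then $w_i\Omega_{ij}=-w_j\Omega_{ji}$, so $\sum_iw_i\,d(F_i^Tdx_i)=0$. Exterior differentiation gives
$$\sum_{i<j}d\log(w_i/w_j)\wedge w_i\Omega_{ij}=0 .$$

Fix an edge $(i,j)$, and let $\vartheta_k$ be the part of $d\log(w_i/w_j)$ in $dx_k$. The terms of type $dx_i\,dx_i\,dx_j$ give $\vartheta_i\wedge\Omega_{ij}=0$. If $\vartheta_i\ne0$, the block would have rank at most one. So $\vartheta_i=0$, and likewise $\vartheta_j=0$.

For $k\ne i,j$, the terms of type $dx_i\,dx_j\,dx_k$ give
$$\vartheta_k\wedge\Omega_{ij}=\varphi_i\wedge\Omega_{jk}+\varphi_j\wedge\Omega_{ik},$$
where $\varphi_i$ and $\varphi_j$ are one-forms in $dx_i$ and $dx_j$. If $\vartheta_k\ne0$, contraction with a direction of $x_k$ shows that the block has rank at most two. Hence all $\vartheta_k$ vanish.

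The weights are therefore constant. The map $(w_iF_i)_{i\in S}$ has a symmetric Jacobian in $x_S$, so it is a gradient. ∎

**Remark 3.** The restriction at $n=2$ arises because the gradient is evaluated at the physical decisions or their estimates. Players who know their cost functions can avoid it with a virtual game, as in [7]. They run the first-order algorithm on software variables $\check x_i$, and use $g_i=x_i-\check x_i$ in the second-order controller. Step 3 of Theorem 1 applies, since $\check x-x^*$ is an $L^2$ error. No such change avoids Theorem 2(i) while the algorithm remains regular.

### 3.4. Divergence Under Quadratic Drag

Quadratic drag has zero derivative at rest, so it does not affect the linearization. It can nevertheless cause divergence. Let $m=2$ and identify $\mathbb R^2$ with $\mathbb C$.

**Theorem 5.** Under Assumptions 1 and 3, let $n\ge2$, let $f$ be constant, and let $F(x)=(A_0\otimes I_2)(x-x^*)$. Suppose that $A_0\xi=\zeta\xi$, where $\xi\in\mathbb C^N$ has no zero entry. If $n=2$, suppose also that $\zeta\notin\mathbb R$. Let player $i$ have the drag $c_i|v_i|v_i$, where $c_i=c/|\xi_i|$ and $c>0$ is arbitrary.

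Then, for either algorithm of [1] and any gains, there are $\sigma>0$, $\nu\in\mathbb R$ and a solution with
$$x(t)-x^*=t^{2n-1+\mathrm i\nu}\big(\sigma\xi+o(1)\big),\qquad t\to\infty .$$

*Proof.* Set $x^*=0$. Collect $\tilde x$ and, if present, the variables $z_{i,0}-x_i,z_{i,1},\dots,z_{i,n-1}$ in a vector $e$. Then $\dot e=Me+M'\dot x$ with $M$ Hurwitz.

Let $s_0=2n-1+\mathrm i\nu$ and $\rho=1/t$, and substitute
$$x^{(r)}=t^{s_0-r}X_r,\qquad\eta=t^{s_0+1}Y,\qquad e=t^{s_0}E,\qquad q=t^{s_0}Q .$$
The function $Q$ is polynomial in the new variables, and equals $\alpha_1A_0X_0$ when $\rho=0$ and $E=0$. With $V=X_{n-1}$, the closed loop becomes
$$\begin{aligned}
\dot X_r&=\rho\,[X_{r+1}-(s_0-r)X_r],\qquad0\le r\le n-2,\\
\dot Y&=\rho\,[\lambda Q-(s_0+1)Y],\qquad\dot\rho=\rho\,[-\rho],\\
\dot E&=ME+\rho(M'X_1-s_0E),\\
\rho^n\dot V_i&=-c_i|V_i|V_i-Y_i-\rho Q_i-(n+\mathrm i\nu)\rho^{n+1}V_i .
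\end{aligned}\tag{14}$$

Consider the point with $\rho=0$, $E=0$, $X_0=\sigma\xi$, $X_{r+1}=(s_0-r)X_r$ and $Y_i=-c_i|V_i|V_i$. Put $\Pi=\prod_{j=n+1}^{2n-1}(j+\mathrm i\nu)$, so that $V=\sigma\Pi\xi$. All square brackets in (14) vanish at this point provided that
$$c\sigma|\Pi|\prod_{j=n+1}^{2n}(j+\mathrm i\nu)=-\lambda\alpha_1\zeta .$$
As $\nu$ varies, the argument of the product covers $(-n\pi/2,n\pi/2)$. This interval contains an argument of $-\zeta$ if $n\ge3$, and also if $n=2$ and $\zeta\notin\mathbb R$. We choose $\nu$ to match the arguments and $\sigma$ to match the moduli.

All $V_i$ are nonzero at this point, so the right-hand sides of (14) are smooth nearby. We use the center and stable manifold theorems [18]. An equilibrium of a smooth vector field has locally invariant manifolds, of any prescribed finite smoothness, tangent to its center and stable subspaces. Orbits on the stable manifold converge to the equilibrium.

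First multiply the vector field by $\rho^n$. The linearization of every equation except that for $V$ vanishes. The derivative of $-c_i|V_i|V_i$ is negative definite as a real matrix. So a center manifold expresses $V$ as a function of the other variables. Substitute this function, and return to the original time.

The reduced system extends across $\rho=0$. The linearization of every equation except that for $E$ vanishes, and the $E$-block is $M$. A second center manifold therefore eliminates $E$.

Finally, divide the remaining vector field by $\rho$, which amounts to using the time $\log t$. The square brackets define a system with the chosen point as an equilibrium and with $\rho'=-\rho$. The coordinate $\rho$ is a left eigenvector of the linearization with eigenvalue $-1$, so it does not vanish on the stable subspace. Hence the stable manifold contains an orbit with $\rho>0$. Lifting this orbit through the two graphs gives the required solution. ∎

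## 4. Examples

This section applies the theorems to the two examples of [1]. No numerical simulation is used.

*Example 1: Formation control of vehicles.* The planar vehicles have costs
$$J_i=\frac1{2N}|x_i-2d_i|^2+\frac1Nx_i^T\sum_jx_j ,$$
whose equilibrium satisfies $x_i^*-x_j^*=d_i-d_j$. The air drag is written as a multiple of $v_i^2$ in [1]. We take it with its physical direction, as $c_i|v_i|v_i$. The mechanical resistance is a constant $f_i$.

Here $A_0=(2I+1_N1_N^T)/N$ is symmetric and $l_f=0$. By Theorem 1, both algorithms converge globally for all drag coefficients if $\varepsilon^2k_1>\alpha_2$, $\alpha_3$ is large and $\mu$ is small.

Now let $N\ge3$, and add to $J_i$ the pursuit term
$$\frac\gamma2|x_i-x_{i+1}-d_i+d_{i+1}|^2,\qquad\gamma>0,$$
with cyclic indices. The equilibrium does not move, and the game remains strongly monotone. The vector $\xi_j=e^{2\pi\mathrm ij/N}$ is an eigenvector of the new $A_0$, with the nonreal eigenvalue $2/N+\gamma(1-e^{2\pi\mathrm i/N})$.

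Since $|\xi_j|=1$, Theorem 5 applies to identical vehicles. For every $\gamma>0$, every common drag coefficient $c>0$, every strongly connected digraph and all gains, some trajectory spirals outward like $t^3$. Yet with gains chosen as in [1], the equilibrium remains locally exponentially stable.

*Example 2: Electricity market games.* The Jacobian of this game is a positive diagonal matrix plus $0.1\cdot1_N1_N^T$, so it is a potential game. The generators have order four. By Theorem 2(i), every regular algorithm is destabilized by a damping term $-d\,x_i^{(3)}$ for some $d>0$. For these players, the gains of [1] cannot be chosen independently of the size of the unknown dynamics, even when those dynamics are a linear damping.

## 5. Conclusions

This paper has examined when the algorithms of [1] can be tuned without knowledge of the drag, in strongly monotone Lipschitz games over strongly connected digraphs. This is always possible at order one. At order three or more, it is impossible whenever the pseudo-gradient is $C^1$. At order two, it is possible in layered potential games, and among quadratic games only in those.

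For nonquadratic games outside the rank condition of Theorem 4(ii), a gap remains between the pointwise necessary condition and the global sufficient condition. The negative results do not cover time-varying gains, or adaptive schemes with nonisolated equilibria.

## References

[1] Z. Deng, J. Luo, Distributed Nash equilibrium seeking for noncooperative games of high-order nonlinear multi-agent systems over weight-unbalanced digraphs, arXiv:2112.08744 (2021).

[2] M. Ye, G. Hu, Distributed Nash equilibrium seeking by a consensus based approach, IEEE Transactions on Automatic Control 62 (2017) 4811–4818.

[3] D. Gadjov, L. Pavel, A passivity-based approach to Nash equilibrium seeking over networks, IEEE Transactions on Automatic Control 64 (2019) 1077–1092.

[4] M. Bianchi, S. Grammatico, Nash equilibrium seeking under partial-decision information over directed communication networks, arXiv:2009.04981 (2020).

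[5] A. R. Romano, L. Pavel, Dynamic NE seeking for multi-integrator networked agents with disturbance rejection, IEEE Transactions on Control of Network Systems 7 (2020) 129–139.

[6] Z. Deng, Distributed Nash equilibrium seeking for aggregative games with second-order nonlinear players, Automatica 135 (2022) 109980.

[7] Y. Tang, P. Yi, Nash equilibrium seeking for high-order multiagent systems with unknown dynamics, IEEE Transactions on Control of Network Systems 10 (2023).

[8] L. Wen, Z. Ren, G. Zeng, L. Wang, A.-G. Wu, Nash equilibrium seeking without agent communications, arXiv:2612.18109 (2026).

[9] C. Zhao, L. Guo, PID controller design for second order nonlinear uncertain systems, Science China Information Sciences 60 (2017) 022201.

[10] C. Zhao, J. Zhu, L. Guo, Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems, arXiv:2610.32703 (2026).

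[11] R. Krechetnikov, J. E. Marsden, Dissipation-induced instabilities in finite dimensions, Reviews of Modern Physics 79 (2007) 519–553.

[12] J. Paek, Bessel function analysis of Nesterov's ODE in N-player quadratic games, arXiv:2602.16982 (2026).

[13] H. Schneider, The concepts of irreducibility and full indecomposability of a matrix in the works of Frobenius, König and Markov, Linear Algebra and its Applications 18 (1977) 139–162.

[14] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM Journal on Control 6 (1968) 89–108.

[15] M. G. Safonov, V. V. Kulkarni, Zames–Falb multipliers for MIMO nonlinearities, International Journal of Robust and Nonlinear Control 10 (2000) 1025–1038.

[16] D. Monderer, L. S. Shapley, Potential games, Games and Economic Behavior 14 (1996) 124–143.

[17] F. R. Gantmacher, M. G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, revised edition, AMS Chelsea, Providence, 2002.

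[18] A. Kelley, The stable, center-stable, center, center-unstable, unstable manifolds, Journal of Differential Equations 3 (1967) 546–570.
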